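# Rank Revealing Pivoting in Randomized LU: Logarithmically Many Exchanges and a Logarithmic Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized LU decomposition draws $l$ samples from the range of an $m\times n$ matrix and keeps $k$ of them, chosen by rank revealing pivoting. We ask how far this pivoting moves from the first $k$ samples and what it gains by moving. For every input matrix, the volume-increasing exchange iteration is shown to stop after $O(\ln l)$ exchanges with high probability, whichever admissible exchange is made at each step. Earlier bounds grow at least linearly in $k$. When $k$ and $l-k$ are both at least a fixed power of $l$, this count is sharp, and the worst-case spectral error has exact order $\sqrt{nk}\,\sigma_{k+1}/\ln l$. Thus, any polynomial amount of oversampling reduces the worst-case error by a factor of order $\ln k$, and by no more. The main tool is a moment inequality for alternating forms.

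## 1. Introduction

Randomized methods for low rank approximation begin with a sketch $Y=AG$, where $A$ is $m\times n$ and $G$ is an $n\times l$ Gaussian matrix. The number of samples $l$ exceeds the target rank $k$ by an oversampling $p=l-k$. In the randomized SVD all the samples are combined, and the spectral error is at most of order $(\sqrt{nl}/p)\,\sigma_{k+1}(A)$ [7].

The randomized LU decomposition of Shabat, Shmueli, Aizenbud and Averbuch [1] treats its samples differently. It applies a rank revealing LU (RRLU) decomposition to $Y$ and retains $k$ columns of the lower triangular factor. Up to a row permutation, these span the same space as $k$ of the samples. The other $p$ samples are discarded, so they affect the result only through the column permutation. Under partial pivoting, which [1] suggests in practice, they have no effect at all.

Rank revealing pivoting exchanges a retained column for a discarded one whenever this increases the volume by more than a fixed factor $\mu>1$. How many exchanges take place on a sketch? And how does the resulting error factor

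$$\|LU-PAQ\|\,/\,\sigma_{k+1}(A) \tag{1.1}$$

depend on $l$? The bounds for (1.1) in [1] are of order $\sqrt{nl}\,k(n-k)$ and, for larger oversampling, $\sqrt{n/l}\,k(n-k)$.

The paper makes two contributions. First, $O(\ln l)$ exchanges suffice for every $A$, with no assumption on its singular values and no greedy initialization. Second, the worst-case value of (1.1) is $\Theta(\sqrt{nk}/\ln l)$ whenever $\min\{k,p\}\ge l^\delta$ for a fixed $\delta>0$. In particular, $p=k^{0.01}$ and $p=k^{100}$ give the same order of accuracy. The short length of the iteration is the reason for both the upper and the lower bound on the error.

Section 2 discusses related work, and Section 3 collects the known results that are needed. Section 4 presents the algorithm, states the theorems and proves them.

## 2. Related Work

Local maxima of the volume underlie the strong rank revealing QR decomposition of Gu and Eisenstat [3], the RRLU decomposition of Pan [2] and the maxvol method [4]. Their role in rank estimation is examined in [6]. The iteration studied here is the basic fixed-rank iteration of [3]. When it is combined with greedy pivoting, $O(k\log_\mu l)$ exchanges suffice [3]. For matrices with $k$ rows, $O(k\log_\mu k)$ exchanges suffice, see [5]. We know of no earlier bound that is sublinear in $k$ for sketches of arbitrary matrices.

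The Gaussian range finder is analyzed in [7, 8], and sharp worst-case results appear in [9, 10]. These works use all the samples. LU-based low rank approximations are compared in [11]. In [12], pivoting on a sketch selects columns of $A$, whereas here it selects samples. Combining [3] with [7] bounds (1.1) by $O(\mu\sqrt{nkl/p})$, which is the best consequence of earlier work that we know. Theorem 4.5 removes the factor $\sqrt{l/p}$.

Several ideas below have precedents. The comparison of $A$ with a product $YF$ is taken from [8, 1]. Our hard matrix has two distinct singular values, as in [9]. Union bounds over pivot choices are used in the average-case analysis of growth factors, for example in [13]. Lemma 4.6 rests on the Pauli bound for one-particle density matrices [14]. It is a real counterpart of the extremality of coherent states for integer exponents [15].

## 3. Preliminaries

Throughout, $k,p\ge2$, $l=k+p\le\min\{m,n\}$ and $\operatorname{rank}A\ge k$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\sigma_{k+1}=\sigma_{k+1}(A)$. A Gaussian matrix has independent standard normal entries. The letters $c$ and $C$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise.

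### 3.1. Volume and column exchanges

For a $k$-element set $S\subset\{1,\dots,l\}$, let $Y_S$ be the corresponding columns of $Y$ and let $\Pi_S$ be the orthogonal projector onto their span. Their volume is $v(S)=\det(Y_S^TY_S)^{1/2}$. Set

$$S_0=\{1,\dots,k\},\qquad \mathcal B_r=\{S:\ |S\setminus S_0|\le r\}.$$

Then $|\mathcal B_r|\le(1+kp)^r\le l^{2r}$.

**Definition 3.1.** A set $S$ is a *$\mu$-local maximum* if $v(S')\le\mu\,v(S)$ for every $S'$ obtained from $S$ by replacing one element.

When $v(S)>0$, let $T$ be the complement of $S$ and define

$$Z=Y_S^\dagger,\qquad X=ZY_T,\qquad W=(I-\Pi_S)Y_T .$$

**Lemma 3.2** ([3]). *If $S'$ is obtained by replacing $i\in S$ with $j\in T$, then*

$$v(S')^2/v(S)^2=X_{ij}^2+\|e_i^TZ\|^2\,\|We_j\|^2. \tag{3.1}$$

*In addition,*

$$\|W\|^2\le\big(1+\|X\|^2+\|Z\|^2\|W\|^2\big)\,\sigma_{k+1}(Y)^2. \tag{3.2}$$

*Proof.* The vector $z=Z^Te_i$ lies in the range of $Y_S$ and is orthogonal to the columns indexed by $S\setminus\{i\}$. The squared distances of columns $i$ and $j$ from the span of those columns are $\|z\|^{-2}$ and $X_{ij}^2\|z\|^{-2}+\|We_j\|^2$. Their ratio gives (3.1).

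For (3.2), assume $W\neq0$ and take a unit vector $b$ with $\|Wb\|=\|W\|$. The matrix $Y'=[Y_S,\ Y_Tb]$ satisfies $\sigma_{k+1}(Y')\le\sigma_{k+1}(Y)$. In the inverse of its triangular QR factor, the first $k$ columns have spectral norm $\|Z\|$, and the last column is $(-Xb,1)/\|W\|$. Hence $\sigma_{k+1}(Y')^{-2}\le\|Z\|^2+(1+\|X\|^2)/\|W\|^2$. ∎

### 3.2. Random matrices

A random matrix $Y$ is *rotation invariant* if $YO$ has the law of $Y$ for every orthogonal $O$. The sketch $AG$ has this property. If such a matrix has rank at least $k$ almost surely, then all the volumes $v(S)$ are positive almost surely.

**Lemma 3.3.** *Let $u\ge0$ and $\beta\ge1$.*

(a) ([7, Section 10]) *For fixed $M,D$ and Gaussian $\Omega$, with probability at least $1-e^{-u^2/2}$,*
$$\|M\Omega D\|\le\|M\|_F\|D\|+\|M\|\|D\|_F+u\|M\|\|D\|.$$

(b) *For a $k\times l$ Gaussian $H$, with probability at least $1-2\beta^{-p}$,*
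$$\|H^\dagger\|\le e\beta\sqrt l/p,\qquad \|H^\dagger\|_F\le C\beta\sqrt{k/p}.$$

(c) ([16]) *For an $N\times l$ Gaussian $R$ with $N\ge l$, we have $\sigma_l(R)\ge\sqrt N-\sqrt l-u$ with probability at least $1-e^{-u^2/2}$.*

(d) ([17]) *For a $k\times k$ Gaussian $H_0$ and an integer $1\le r\le k/4$, we have $\sigma_{k-r}(H_0)\le Cr/\sqrt k$ with probability at least $1-Ce^{-cr^2}$.*

(e) *For $\theta$ uniform on the unit sphere of $\mathbb R^d$ and fixed $D$, we have $\|D^T\theta\|\le C(\|D\|_F+u\|D\|)/\sqrt d$ with probability at least $1-2e^{-u^2}$.*

Part (e) is Lévy's concentration inequality, and the first bound in (b) is [7, Proposition A.3]. For the second bound, each diagonal entry of $(HH^T)^{-1}$ has the law of $\chi_{p+1}^{-2}$, and

$$\mathbb E\chi_{p+1}^{-p}=2^{-p/2}\sqrt\pi\big/\,\Gamma\big(\tfrac{p+1}2\big)\le(C/p)^{p/2}.$$

The triangle inequality in $L^{p/2}$ and Markov's inequality then give the claim.

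## 4. Randomized LU with Column Exchanges

Algorithm 4.1 is the algorithm of [1] with the column pivoting written out.

> **Algorithm 4.1: Randomized LU with column exchanges**
>
> **Input:** $A$, rank $k$, number of samples $l$, threshold $\mu>1$.
> **Output:** Permutations $P,Q$ and triangular factors $L,U$ of rank $k$.
>
> 1. Draw an $n\times l$ Gaussian matrix $G$. Set $Y\leftarrow AG$ and $S\leftarrow S_0$.
> 2. While some $S'$ that differs from $S$ in one element satisfies $v(S')>\mu\,v(S)$, choose any such $S'$ and set $S\leftarrow S'$.
> 3. Compute $PY_S=L_yU_y$ with row pivoting.
> 4. Set $B\leftarrow L_y^\dagger PA$ and compute $BQ=L_bU_b$ with column pivoting.
> 5. Return $L=L_yL_b$ and $U=U_b$.

**Remark 4.1.** Since $L_yL_y^\dagger=P\Pi_SP^T$, the output satisfies

$$\|LU-PAQ\|=\|(I-\Pi_S)A\|. \tag{4.1}$$

The row pivots therefore do not affect the error. Omitting Step 2 gives the partial pivoting version. Choosing the rows in Step 3 as a local maximum of the volume gives an RRLU decomposition as in [2].

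**Remark 4.2.** A *run* is any admissible sequence of choices in Step 2. The statements below hold for all runs simultaneously. They cover the largest improvement, the first improvement found, and every other rule.

**Theorem 4.3.** *Let $\varepsilon=\min\{1,\ln\mu\}$. For every $A$, with probability at least $1-5/l$, every run makes fewer than*

$$45\,\varepsilon^{-2}\ln(e/\varepsilon)\,\ln l$$

*exchanges. The same holds when $Y$ is any rotation invariant matrix of rank at least $k$.*

**Theorem 4.4.** *Fix $\mu>1$ and $0<\delta<1$. There are $c,C>0$, depending only on $\mu$ and $\delta$, such that the following hold whenever $\min\{k,p\}\ge l^\delta$.*

(i) *For every $A$, with probability at least $1-C/l$, every run satisfies*
$$\|LU-PAQ\|\le C\,\frac{\sqrt{nk}}{\ln l}\,\sigma_{k+1}.$$

(ii) *If $m\ge n\ge10l$, there is an $A$ with $\sigma_{k+1}>0$ such that, with probability at least $1-C/l$, every run makes at least $c\ln l$ exchanges and satisfies*
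$$\|LU-PAQ\|\ge c\,\frac{\sqrt{nk}}{\ln l}\,\sigma_{k+1}.$$

The third theorem applies to any oversampling and to any method of finding a local maximum. Define

$$\eta=\Big(\sum_{j>k}\sigma_j(A)^2\Big)^{1/2}+\sqrt{p+\ln l}\;\sigma_{k+1},\qquad\text{so that}\quad \eta\le3\sqrt n\,\sigma_{k+1}.$$

**Theorem 4.5.** *For every $A$ and $\beta\ge1$, with probability at least $1-2\beta^{-p}-12/l$, every $\mu$-local maximum $S$ satisfies $\|(I-\Pi_S)A\|\le C\beta\mu\sqrt k\,\eta$.*

### 4.1. Computational Complexity Analysis

Let $\mathcal C_A$ and $\mathcal C_{A^T}$ be the costs of applying $A$ and $A^T$ to a vector. Step 1 costs $l\mathcal C_A+O(nl)$. The quantities in (3.1) are initialized in $O(ml^2)$ operations and updated in $O(l^2)$ operations per exchange [3]. Steps 3–5 cost $k\mathcal C_{A^T}+O((m+n)k^2)$.

For fixed $\mu$, Theorem 4.3 shows that all the exchanges together cost $O(l^2\ln l)$. This is negligible in comparison with factoring the sketch.

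### 4.2. The Number of Exchanges (Proof of Theorem 4.3)

We show that no set near $S_0$ has a much larger volume than $S_0$. There are up to $l^{2r}$ sets within distance $r$, so high moments are needed. Lemma 4.6 supplies them, independently of the dimension and of the singular values.

**Lemma 4.6.** *Let $o_1,\dots,o_j$ be a uniformly random orthonormal frame in $\mathbb R^d$, and let $\xi=o_1\wedge\dots\wedge o_j$. For every positive semidefinite quadratic form $\phi$ on $\Lambda^j\mathbb R^d$ and every integer $q\ge1$,*

$$\big(\mathbb E\,\phi(\xi)^q\big)^{1/q}\le\binom{j+q-1}{j}\,\mathbb E\,\phi(\xi). \tag{4.2}$$

*Proof.* Let $g_1,\dots,g_j$ be independent Gaussian vectors and let $\gamma=g_1\wedge\dots\wedge g_j$. We claim that every $\omega\in\Lambda^j\mathbb R^d$ satisfies

$$\mathbb E\langle\omega,\gamma\rangle^{2q}\le|\omega|^{2q}\prod_{r=1}^j\mathbb E\chi_r^{2q}, \tag{4.3}$$

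with equality for $q=1$.

Assume $|\omega|=1$, and let $\iota_x$ be the adjoint of exterior multiplication by $x$. Then

$$\langle\omega,\gamma\rangle=\langle\iota_{g_1}\omega,\ g_2\wedge\dots\wedge g_j\rangle .$$

For unit $x$ we have $|\iota_x\omega|\le1$, and $\sum_a|\iota_{e_a}\omega|^2=j$. Hence the eigenvalues $\rho_a$ of the quadratic form $x\mapsto|\iota_x\omega|^2$ lie in the polytope

$$\Big\{\rho\in[0,1]^d:\ \sum_a\rho_a=j\Big\}.$$

Its vertices have $j$ entries equal to one and the others equal to zero. For a Gaussian vector $x$, the function $\rho\mapsto\mathbb E(\sum_a\rho_ax_a^2)^q$ is convex, and it is linear when $q=1$. Therefore $\mathbb E|\iota_{g_1}\omega|^{2q}\le\mathbb E\chi_j^{2q}$, with equality when $q=1$. Induction on $j$ proves (4.3).

By the arithmetic–geometric mean inequality,

$$\mathbb E\chi_r^{2q}=r(r+2)\cdots(r+2q-2)\le(r+q-1)^q.$$

Since $\prod_{r\le j}(r+q-1)/r=\binom{j+q-1}{j}$, inequality (4.2) holds for $\phi=\langle\omega,\cdot\rangle^2$ with $\gamma$ in place of $\xi$. A general $\phi$ is a sum of such squares, so the triangle inequality in $L^q$ extends the bound to it.

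Finally, $\gamma$ has the law of $\tau\xi$ with $\tau>0$ independent of $\xi$. Since $(\mathbb E\tau^{2q})^{1/q}\ge\mathbb E\tau^2$, the bound passes from $\gamma$ to $\xi$. ∎

A rotation invariant matrix has the same law after multiplication by an independent Haar orthogonal matrix. By conditioning, it suffices to treat $Y=MO$, where $M$ is fixed of rank at least $k$ and $O$ is Haar orthogonal. Let $\bar v^2=\mathbb Ev(S)^2$, which does not depend on $S$.

**Lemma 4.7.** $\mathbb P\big(v(S_0)\le l^{-3}\bar v\big)\le3/l$.

*Proof.* Let $D$ be a $k\times k$ minor of $O$. Diagonalize $M^TM$ and apply the Cauchy–Binet formula. This expresses $v(S_0)^2/\bar v^2$ as a convex combination of variables, each distributed as $D^2/\mathbb ED^2$. By convexity,

$$\mathbb E\big(v(S_0)^2/\bar v^2\big)^{-1/4}\le\mathbb E\big(D^2/\mathbb ED^2\big)^{-1/4}.$$

The QR decomposition of an $l\times k$ Gaussian matrix shows that a $k\times k$ Gaussian determinant $\Delta$ has the law of $D$ times an independent positive factor. By Jensen's inequality, replacing $D$ with $\Delta$ can only increase the right-hand side.

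Now $\Delta^2$ is distributed as a product of independent variables $\chi_1^2,\dots,\chi_k^2$. The factors $\mathbb E(\chi_r^2/r)^{-1/4}$ for $r=1,2$ have product less than $3$. For $r\ge3$ the factor is at most $(r/(r-2))^{1/4}$. Hence

$$\mathbb E\big(v(S_0)/\bar v\big)^{-1/2}\le3\big(k(k-1)/2\big)^{1/4}\le3\sqrt l,$$

and Markov's inequality completes the proof. ∎

**Lemma 4.8.** *Let $\varepsilon=\min\{1,\ln\mu\}$, $u=\ln(e/\varepsilon)$ and*

$$q=\lceil4\varepsilon^{-1}\ln l\rceil,\qquad K=\lceil8u/\varepsilon\rceil,\qquad J=Kq.$$

*With probability at least $1-5/l$, every $S\in\mathcal B_J$ satisfies $v(S)<\mu^Jv(S_0)$.*

*Proof.* Realize $Y$ as $[M_1O_1,\ M_2O_2]$. Here $[M_1,M_2]$ is a copy of $Y$, and $O_1,O_2$ are independent Haar orthogonal matrices of orders $k$ and $p$. Condition on $(M_1,M_2)$.

Let $S$ be obtained from $S_0$ by removing a set $I$ and adding a set $I'$, both of size $i\geq1$. Let $\xi$ and $\xi'$ be the exterior products of the corresponding columns of $O_1$ and $O_2$. The exterior product of the remaining columns of $O_1$ is, up to sign, the Hodge dual of $\xi$. Hence the exterior product of the columns of $Y_S$ is, up to sign, a bilinear function of $(\xi,\xi')$.

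It follows that $v(S)^2$ is a positive semidefinite quadratic form in each of $\xi$ and $\xi'$. Its average over $\xi'$ is again such a form in $\xi$. Two applications of Lemma 4.6 give

$$\mathbb E\big[v(S)^{2q}\mid M_1,M_2\big]^{1/q}\le\binom{i+q-1}{i}^2w_i,\qquad w_i=\mathbb E\big[v(S)^2\mid M_1,M_2\big]. \tag{4.4}$$

The variable $w_i$ depends on $S$ only through $i$, and $\mathbb Ew_i=\bar v^2$. Therefore, $w_i\le l^2\bar v^2$ for all $i$, except with probability $1/l$.

Apply Markov's inequality to (4.4) and take a union bound over the at most $l^{2J}$ sets in $\mathcal B_J\setminus\{S_0\}$. Except with probability $1/l$, all of them satisfy

$$v(S)^2\le l^{(2J+1)/q}\binom{J+q}{q}^2w_i .$$

Combine these two events with Lemma 4.7, and use $\binom{J+q}{q}\le(e(K+1))^q$ and $\ln l\le\varepsilon q/4$. With probability at least $1-5/l$,

$$\ln\frac{v(S)}{v(S_0)}\le(K+5)\ln l+q\big(1+\ln(K+1)\big)\le q\Big(\frac{K\varepsilon}4+\frac94+\ln(K+1)\Big).$$

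Since $u\ge1$ and $K+1\le10u/\varepsilon$, we have

$$\tfrac94+\ln(K+1)\le\tfrac94+\ln10+2(u-1)<6u\le\tfrac34K\varepsilon .$$

Thus $\ln(v(S)/v(S_0))<qK\varepsilon\le J\ln\mu$. ∎

*Proof of Theorem 4.3.* After $J$ exchanges a run would be at a set $S\in\mathcal B_J$ with $v(S)>\mu^Jv(S_0)$. Lemma 4.8 excludes this. Finally, $K\le9u/\varepsilon$ and $q\le5\varepsilon^{-1}\ln l$. ∎

### 4.3. Upper Bounds for the Error (Proofs of Theorems 4.4(i) and 4.5)

At a local maximum, the entries of $X$ are bounded by $\mu$. This alone gives $\|X\|\le\mu\sqrt{kp}$, and equality requires singular vectors whose entries all have the same magnitude. We show that such vectors do not occur within a small family of sets. For $h\ge1$, define

$$\psi_h(d)=\max\{1,\ \ln(d/h)\}.$$

**Lemma 4.9.** *If $\theta$ is uniform on the unit sphere of $\mathbb R^d$, then $\|\theta\|_\infty\ge\frac12\sqrt{\psi_h(d)/d}$ with probability at least $1-2e^{-h}$.*

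*Proof.* Write $\psi=\psi_h(d)$. If $\psi\le4$, the claim follows from $\|\theta\|_\infty\ge d^{-1/2}$. Otherwise, let $\theta=g/\|g\|$ with $g$ Gaussian. Then $\mathbb P(\|g\|>2\sqrt d)\le e^{-d/2}\le e^{-h}$. Also,

$$\mathbb P\big(|g_1|>\sqrt\psi\big)\ge\sqrt{\frac2\pi}\,\frac{\sqrt\psi}{1+\psi}\,e^{-\psi/2}\ge e^{-\psi}=\frac hd .$$

Hence $\mathbb P(\|g\|_\infty\le\sqrt\psi)\le(1-h/d)^d\le e^{-h}$. ∎

**Lemma 4.10.** *Let $Y$ be rotation invariant of rank at least $k$, and fix $S$. The probability that $S$ is a $\mu$-local maximum and violates*

$$\|W\|\le8\mu\sqrt{\frac{kp}{\psi_h(k)\psi_h(p)}}\;\sigma_{k+1}(Y) \tag{4.5}$$

*is at most $8e^{-h}$.*

*Proof.* Put $a=\frac12\sqrt{\psi_h(k)/k}$ and $b=\frac12\sqrt{\psi_h(p)/p}$. Multiplying $Y_S$ and $Y_T$ by independent Haar matrices $O_1$ and $O_2$ preserves the law of $Y$. It replaces $(Z,X,W)$ with $(O_1^TZ,\ O_1^TXO_2,\ WO_2)$.

Apply Lemma 4.9 to a leading left singular vector of $Z$ and to leading right singular vectors of $W$ and $X$. This gives

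$$\max_i\|e_i^TZ\|\ge a\|Z\|,\qquad\max_j\|We_j\|\ge b\|W\|,\qquad\max_j\|Xe_j\|\ge b\|X\|.$$

The index of the longest column of $X$ does not depend on $O_1$. A fourth application, to that column, gives $\max_{i,j}|X_{ij}|\ge ab\|X\|$. The total failure probability is at most $8e^{-h}$.

If $S$ is a $\mu$-local maximum, (3.1) now shows that both $\|X\|$ and $\|Z\|\|W\|$ are at most $\mu/(ab)$. This number exceeds one, so (3.2) yields $\|W\|\le(2\mu/ab)\,\sigma_{k+1}(Y)$, which is (4.5). ∎

**Lemma 4.11.** *Let $\mathcal F$ be a fixed nonempty family of $k$-element sets, let $h\ge\ln(l|\mathcal F|)$, and put*

$$t=\sqrt{\frac{\psi_h(k)\,\psi_h(p)}{1+h/p}} .$$

*With probability at least $1-2\beta^{-p}-12/l$, every $\mu$-local maximum $S\in\mathcal F$ satisfies*

$$\|(I-\Pi_S)A\|\le C\beta\mu\,\frac{\sqrt k}{t}\,\eta. \tag{4.6}$$

*Proof.* Write $A=A_1+A_2$, where $A_1$ is the rank $k$ truncated SVD. Let $[V_1,V_2]$ be the matching partition of the right singular vectors. The matrices $H=V_1^TG$ and $R=V_2^TG$ are independent and Gaussian.

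Set $F=H^\dagger V_1^T$, and let $F_T$ consist of the rows of $F$ indexed by $T$. Then $YF=A_1+A_2V_2RH^\dagger V_1^T$ and $(I-\Pi_S)YF=WF_T$. Therefore,

$$\|(I-\Pi_S)A\|\le\sigma_{k+1}+\|A_2V_2RH^\dagger\|+\|W\|\,\|F_T\|. \tag{4.7}$$

Assume that the bounds of Lemma 3.3(b) hold. Let $N$ be an $l\times p$ orthonormal basis of $\ker H$. By the Courant–Fischer theorem, $\sigma_{k+1}(Y)\le\|YN\|=\|A_2V_2RN\|$. Condition on $H$ and apply Lemma 3.3(a) twice with $u=\sqrt{2\ln l}$. Except with probability $2/l$,

$$\|A_2V_2RH^\dagger\|\le C\beta\,\frac{\sqrt l}{p}\,\eta,\qquad\sigma_{k+1}(Y)\le C\eta. \tag{4.8}$$

Next, fix $S\in\mathcal F$. The matrix $H^\dagger$ has the same law as $O^TH^\dagger$, where $O$ is an independent Haar matrix. For a fixed unit vector $x$ supported on $T$, the vector $Ox$ is uniform on the sphere. Apply Lemma 3.3(e) with $u^2=2p+h$ to a $\frac12$-net of at most $5^p$ such vectors. Except with probability $2e^{-h}$,

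$$\|F_T\|\le C\,\frac{\|H^\dagger\|_F+\sqrt{p+h}\,\|H^\dagger\|}{\sqrt l}\le C\beta\sqrt{\frac{1+h/p}{p}}. \tag{4.9}$$

A union bound makes (4.5) and (4.9) hold for all local maxima in $\mathcal F$, except with probability $10/l$. Together with (4.8), they bound the last term of (4.7) by the right-hand side of (4.6).

It remains to absorb the first two terms. Since $\psi_h(d)\le d$, we have $t^2\le kp$. Hence $\sigma_{k+1}\le\eta/\sqrt p\le\sqrt k\,\eta/t$. For the second term it suffices to show that $t^2\le2kp^2/l$. If $p>k$, this follows from $t^2\le kp$ and $l\le2p$. If $p\le k$, then $\psi_h(k)\le\ln l\le h$ gives $t^2\le p^2$, and $l\le2k$. ∎

*Proof of Theorem 4.5.* Let $\mathcal F$ contain all the $k$-element sets. With $r=\min\{k,p\}$, we may take $h=2r\ln(el/r)$. It suffices to show that $t\ge c$.

If $p>k$, then $h/p\le4(k/l)\ln(el/k)\le4$, so $t^2\ge1/5$. If $p\le k$, put $x=l/p$. Then $1+h/p\le3\ln(ex)$, while

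$$\psi_h(k)\ge\max\Big\{1,\ \ln\frac{x}{4\ln(ex)}\Big\}\ge c\ln(ex). \qquad ∎$$

*Proof of Theorem 4.4(i).* By enlarging $C$, we may assume that $l$ is large in terms of $\mu$ and $\delta$. By Lemma 4.8, except with probability $5/l$, every run ends at a $\mu$-local maximum in $\mathcal B_J$, where $J=O_\mu(\ln l)$.

Apply Lemma 4.11 with $\mathcal F=\mathcal B_J$, $\beta=2$ and $h=(2J+1)\ln l=O_\mu(\ln^2l)$. For large $l$ we have $h\le p$ and $\psi_h(k),\psi_h(p)\ge\frac\delta2\ln l$. Thus $t\ge\frac\delta3\ln l$, and also $2^{-p}\le1/l$. The claim follows from (4.1) and $\eta\le3\sqrt n\,\sigma_{k+1}$. ∎

### 4.4. Lower Bound for the Error (Proof of Theorem 4.4(ii))

Let $m\ge n\ge10l$ and $\sigma=\sqrt{nk}$. Take

$$A=\operatorname{diag}(\sigma I_k,\ I_{n-k}), \tag{4.10}$$

padded with zero rows if $m>n$. Then $\sigma_{k+1}=1$.

**Lemma 4.12.** *Let $1\le r\le k/4$ be an integer. For the matrix (4.10), with probability at least $1-e^{-l/2}-Ce^{-cr^2}$, every $S\in\mathcal B_r$ satisfies*

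$$\|(I-\Pi_S)A\|\ge c_0\sqrt{nk}/r,$$

*where $c_0>0$ is an absolute constant.*

*Proof.* Let $H$ be the first $k$ rows of $G$ and let $R$ be the remaining rows. Put $x=\|R_SH_S^{-1}\|$. Choose a unit vector $y_2$ with $\|H_S^{-T}R_S^Ty_2\|=x$, and set $y_1=-\sigma^{-1}H_S^{-T}R_S^Ty_2$. The vector $y=(y_1,y_2)$, padded with zeros, is orthogonal to the columns of $Y_S$. Hence

$$\|(I-\Pi_S)A\|\ge\frac{\|A^Ty\|}{\|y\|}\ge\frac{x}{\sqrt{1+x^2/\sigma^2}}\ge\frac{\min\{x,\sigma\}}{\sqrt2}.$$

We also have $x\ge\sigma_l(R)/\sigma_k(H_S)$. By Lemma 3.3(c) with $u=\sqrt l$,

$$\sigma_l(R)\ge\sqrt{n-k}-2\sqrt l\ge0.3\sqrt n .$$

For $S\in\mathcal B_r$, a column permutation of $H_S$ differs from $H_{S_0}$ by a matrix of rank at most $r$. Weyl's inequality and Lemma 3.3(d) give

$$\sigma_k(H_S)\le\sigma_{k-r}(H_{S_0})\le Cr/\sqrt k.$$

The two events used here do not depend on $S$. On them, $x\ge c\sqrt{nk}/r$. ∎

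*Proof of Theorem 4.4(ii).* Again let $l$ be large, so that $J\le k/4$. Every run ends in $\mathcal B_J$, except with probability $5/l$. Lemma 4.12 with $r=J$ gives the lower bound on the error.

Let $C_1$ be the constant in part (i). Apply Lemma 4.12 once more, with $r=\lfloor c_0\ln l/(2C_1)\rfloor$. Every set in $\mathcal B_r$ then has error at least $2C_1\sqrt{nk}/\ln l$. By part (i), no run ends in $\mathcal B_r$, so every run makes more than $r$ exchanges. Both values of $r$ are of order $\ln l$, so the total failure probability is $O_{\mu,\delta}(1/l)$. ∎

### 4.5. Analysis of the Bounds

Table 4.1 compares several ways of extracting a $k$-dimensional basis from the same sketch.

**Table 4.1.** Worst-case error factor (1.1) at confidence $0.99$, for fixed $\mu$, large $k$ and $m\ge n\ge10l$.

| Basis | Oversampling | Error factor |
|---|---|---|
| Partial pivoting | any | $\Theta(\sqrt{nk})$ |
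| Any $\mu$-local maximum | any | $O(\sqrt{nk})$ |
| Any $\mu$-local maximum | bounded $p$ | $\Theta(\sqrt{nk})$ |
| Algorithm 4.1 | $\min\{k,p\}\ge l^\delta$ | $\Theta(\sqrt{nk}/\ln l)$ |
| Leading $k$ left singular vectors of $Y$ | any | $O(\sqrt{nl}/p)$ |

The upper bound in the first row is the standard bound without oversampling. The lower bounds in the first and third rows follow from Lemma 4.12 with $r$ a large constant, since every set belongs to $\mathcal B_p$. The last row follows from (4.8), because that error is at most $\|A-YF\|+\sigma_{k+1}(Y)\|F\|$. For $l=2k$, exchange pivoting therefore loses a factor of order at least $k/\ln k$ against the SVD of the same sketch.

**Remark 4.13.** Exchanging several columns at once does not remove the barrier. Suppose that each step replaces at most $b$ columns and increases the volume by more than $\mu$, where we may assume $\mu\le e$. Let $J'\geq b$ be the radius that Lemma 4.8 assigns to $\mu'=\mu^{1/(2b)}$. A sequence of $\lfloor J'/b\rfloor$ steps would remain in $\mathcal B_{J'}$ and increase the volume by more than $(\mu')^{J'}$, which that lemma excludes. Hence every run ends in $\mathcal B_{J'}$, with $J'=O_\mu(b^2\ln(eb)\ln l)$. If $J'\le k/4$, Lemma 4.12 limits the gain over partial pivoting to $O(J')$.

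**Remark 4.14.** Theorem 4.3 and Lemma 4.10 use only rotation invariance. Let $M$ be any $m\times l$ matrix of rank at least $k$, and let $O$ be Haar orthogonal. With high probability, $O_\mu(\ln l)$ exchanges turn the unpivoted QR decomposition of $MO$ into a strong rank revealing one. If $\min\{k,p\}\ge l^\delta$, its trailing block has norm $O_{\mu,\delta}(\sqrt{kp}/\ln l)\,\sigma_{k+1}(M)$. This is a factor of order $\ln l$ below the deterministic bound of [3].

**Remark 4.15.** Three cases are not settled here.

1. When $p$ is unbounded but $p=k^{o(1)}$, the upper and lower bounds may differ. The gain over partial pivoting is $O_\mu(\min\{p,\ln l\})$, and Lemma 4.11 shows that it is $\Omega_\mu(\sqrt{\ln k\,\ln p})$ once $p\ge\ln^3l$.
2. Theorems 4.3 and 4.4 require a starting set that is independent of $G$. A greedy start is covered only by Theorem 4.5.
3. The bound on the number of exchanges does not extend to $\mu=1$.

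## Conclusion

In the randomized LU decomposition, oversampling acts only through column pivoting. We showed that exchange pivoting on a Gaussian sketch stops after logarithmically many steps for every input matrix, so it adds little to the cost. Since the selected samples stay close to the first $k$, the benefit is also limited. With polynomial oversampling, the worst-case error factor decreases from order $\sqrt{nk}$ to exactly order $\sqrt{nk}/\ln k$.
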